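\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Prop}{Proposition}
\newtheorem{Hyp}{Assumption}
\newtheorem{Th}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{The two-sample problem for Poisson processes:\\ an elementary proof of the oracle conditions\\ for wild bootstrap tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fromont, Laurent and Reynaud-Bouret obtained non-asymptotic conditions under which wild bootstrap kernel tests, single or aggregated, distinguish the intensities of two Poisson processes. We give a short self-contained proof of their theorems, with explicit and smaller constants. The bootstrap quantiles are bounded by an induction on the number of points which uses only the inequality $\cosh x\le e^{x^2/2}$ and the triangle inequality. A second triangle inequality then bounds the probability of second kind error. No hypercontractivity, decoupling, Gaussian comparison or diagonalization is needed, and the quantiles of the random critical value play no role.
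\end{abstract}

\section{Introduction}

Let $\nu$ be a non-atomic $\sigma$-finite measure on a measurable space $\X$, and let $n>0$. One observes independent Poisson processes $N^1$ and $N^{-1}$ with mean measures $nf\,d\nu$ and $ng\,d\nu$, and has to decide between $(H_0)$ ``$f=g$'' and $(H_1)$ ``$f\ne g$''.

To each symmetric kernel $K$, Fromont, Laurent and Reynaud-Bouret \cite{FLR} associate a level $\alpha$ test, which compares a $U$-statistic with a wild bootstrap quantile. Their central result \cite[Theorem 1]{FLR} is that its probability of second kind error is at most $\beta$ at every alternative such that
\begin{equation}\label{original}
\norm{f-g}^2\ge\inf_{r>0}\Big[\norm{(f-g)-r^{-1}K[f-g]}^2+\frac{4+2\sqrt2\,\kappa\ln(2/\alpha)}{nr\sqrt\beta}\sqrt{C_K}\Big]+\frac{8\norm{f+g}_\infty}{\beta n}.
\end{equation}
Here $K[\cdot]$ is the integral operator with kernel $K$, $C_K$ bounds a second moment of $K$, and $\kappa$ is an unspecified absolute constant. Their Theorem 2 is an analogue for reproducing kernels, and their Theorems 3 and 4 are oracle type conditions for aggregated tests. The logarithm in \eqref{original} is essential, since it keeps the cost of aggregation small.

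The proof in \cite{FLR} has three main components. The conditional law of the labels of the points is identified through Laplace functionals. The random critical value is replaced by its own $(1-\beta/2)$ quantile, and two deviation events are treated separately. Lastly, the logarithm comes from an exponential inequality for Rademacher chaos, quoted from \cite[Corollary 3.2.6]{PG}, where it rests on hypercontractivity \cite{Bonami}.

The second component has become a standard tool for resampling tests, see \cite{Albert,KBW}. The third can be replaced by Chebyshev's inequality, as in the two moments method of \cite{KBW}, but $\ln(2/\alpha)$ then becomes $\alpha^{-1/2}$. To keep the logarithm, one may instead use the Hanson--Wright inequality, proved by decoupling in \cite{RV} and, for signs, by the entropy method in \cite{CK}. The most elementary proof that we know is due to Ziemann \cite{Ziemann} (see \cite{Skorski} for sharp constants). It exchanges the variables for Gaussian ones, diagonalizes the quadratic form, uses rotational invariance, and estimates a product of chi-square Laplace transforms. For signs, the exchange can also be made by Jensen's inequality, but the other steps remain.

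The present proof dispenses with all three components. Its main observation is that averaging out one sign in the exponential of a chaos produces the square of a linear form, and that this square is, up to a constant, \emph{again a chaos in the remaining signs}. When the coefficients are small, the Euclidean norm removed with the last row and column pays for both the constant and the new chaos. An induction therefore closes at once. Its first step, the bound on $\cosh$, is also the first step in \cite{Ziemann}. The resulting inequality is not new, but we have not seen it proved in this way. Next, the critical value is left random, and one triangle inequality in $\LL^2(\P)$ bounds the second kind error. Finally, we view $(N^1,N^{-1})$ as a single sample of Poisson size on $\X\times\{-1,1\}$. This textbook construction \cite{LP} gives the level immediately, and gives the moments without any conditioning. From \cite{FLR} we keep the variance formula, the completion of a square that produces the bias term, the elementary kernel bounds and Bonferroni's inequality. All of these steps are written out below.

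Section \ref{single} deals with single tests and Section \ref{multiple} with their aggregation. Together they contain Theorems 1 to 4 of \cite{FLR}. The proofs are in Section \ref{proofs}.

Throughout, $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ refer to $\LL^2(\X,\nu)$, $\norm{\cdot}_1$ to $\LL^1(\X,\nu)$, and $\norm{\cdot}_\infty$ is the supremum norm. The law of the observation is $\P_{f,g}$, the numbers $\alpha,\beta$ lie in $(0,1)$, and we put
\[
\Delta=f-g,\qquad s=f+g,\qquad c_\alpha=\sqrt2+3\ln(2/\alpha).
\]
The standing assumption on the intensities is that of \cite{FLR}.

\begin{Hyp}\label{H1}
The functions $f$ and $g$ are bounded and $\nu$-integrable.
\end{Hyp}

\section{Single kernel-based tests}\label{single}

\subsection{Test statistics}

Let $X_1,\dots,X_J$ be the points of the pooled process $N=N^1+N^{-1}$, and let the label $\e_i^0\in\{-1,1\}$ record which process $X_i$ comes from. We consider measurable symmetric kernels $K:\X^2\to\R$ subject to the following condition.

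\begin{Hyp}\label{H2}
$B_K:=\int_{\X^2}K^2(x,y)s(x)s(y)\,d\nu_xd\nu_y<+\infty$.
\end{Hyp}

For a vector of signs $\tau$, set
\[
\hat T_K^{\tau}=\sum_{i\ne j}K(X_i,X_j)\tau_i\tau_j,
\]
where sums over $i\neq j$ always run over ordered pairs. The test statistic is $\hat T_K=\hat T_K^{\e^0}$. We also need
\[
K[\Delta](x)=\int_\X K(x,y)\Delta(y)\,d\nu_y,\qquad A_K=\int_\X K[\Delta]^2\,s\,d\nu .
\]
As $|\Delta|\le s$, the Cauchy--Schwarz inequality shows that $K[\Delta]$ is defined $s\,d\nu$-almost everywhere, and that $A_K$ and the integral $\langle K[\Delta],\Delta\rangle$ are finite. Three families of kernels are singled out in \cite{FLR}.

\smallskip
\emph{[Projection kernel case]} $K(x,y)=\sum_{\lambda\in\Lambda}\p_\lambda(x)\p_\lambda(y)$, where $(\p_\lambda)$ is an orthonormal basis of a subspace $S$ of $\LL^2(\X,\nu)$, with orthogonal projection $\Pi_S$. Either $S$ has finite dimension $D$, or
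\begin{equation}\label{local}
D:=\sup_{x,y}\sum_{\lambda\in\Lambda}|\p_\lambda(x)\p_\lambda(y)|<+\infty .
\end{equation}

\emph{[Approximation kernel case]} $\nu$ is the Lebesgue measure on $\R^d$ and $K(x,y)=k_h(x-y)$, where $k\in\LL^2(\R^d)$ is even, $h\in(0,\infty)^d$ and $k_h(x)=k(x_1/h_1,\dots,x_d/h_d)/\prod_ih_i$.

\smallskip
\emph{[Reproducing kernel case]} $K$ is the reproducing kernel of a Hilbert space $\mathcal H_K$. When $K$ is bounded, the mean embedding $m_f\in\mathcal H_K$ is defined by $\langle m_f,\phi\rangle_{\mathcal H_K}=\int\phi f\,d\nu$ for all $\phi\in\mathcal H_K$, and likewise for $m_g$.

\subsection{Wild bootstrap critical values}

Let $\e=(\e_i)$ be independent uniform signs, independent of the data. For $u\in(0,1]$, let
\begin{equation}\label{quantile}
q^{(N)}_{K,1-u}=\max\big\{t:\ \P(\hat T_K^\e\ge t\mid N)\ge u\big\}
\end{equation}
be the largest conditional $(1-u)$ quantile of $\hat T_K^\e$, and set $q^{(N)}_{K,1-u}=-\infty$ for $u>1$. Other conventions are discussed after Theorem \ref{thmulti}. Like any quantile, it satisfies
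\begin{equation}\label{exceed}
\P\big(\hat T_K^\e>q^{(N)}_{K,1-u}\mid N\big)\le u .
\end{equation}
The test is $\Phi_{K,\alpha}=\1\{\hat T_K>q^{(N)}_{K,1-\alpha}\}$. Its critical value is controlled by the next proposition.

\begin{Prop}\label{chaos}
For a symmetric real array $a=(a_{ij})_{1\le i\ne j\le p}$, write $Q_a=\sum_{i\ne j}a_{ij}\e_i\e_j$ and $|a|^2=\sum_{i\ne j}a_{ij}^2$. Then
\begin{equation}\label{mgf}
|a|\le 1/3\quad\Longrightarrow\quad \E\, e^{Q_a}\le e^{2|a|}.
\end{equation}
Consequently,
\begin{equation}\label{qbound}
q^{(N)}_{K,1-\alpha}\le3\ln(2/\alpha)\,\hat\sigma_K,\qquad\text{where }\ \hat\sigma_K^2=\sum_{i\ne j}K^2(X_i,X_j).
\end{equation}
\end{Prop}

\subsection{First and second kind errors}

All the power statements will be read off from one inequality.

\begin{Prop}\label{master}
The test $\Phi_{K,\alpha}$ is of level $\alpha$, and
\begin{equation}\label{key}
\langle K[\Delta],\Delta\rangle\,\sqrt{\P_{f,g}(\Phi_{K,\alpha}=0)}\ \le\ 2\sqrt{\frac{A_K}{n}}+\frac{c_\alpha\sqrt{B_K}}{n}.
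\end{equation}
\end{Prop}

\begin{Th}\label{thsingle}
Let $K$ satisfy Assumption \ref{H2} and let $C_K\ge B_K$. Then $\P_{f,g}(\Phi_{K,\alpha}=0)\le\beta$ whenever
\begin{equation}\label{cond}
\norm{\Delta}^2>\inf_{r>0}\Big[\norm{\Delta-r^{-1}K[\Delta]}^2+\frac{2c_\alpha}{nr\sqrt\beta}\sqrt{C_K}\Big]+\frac{4\norm{s}_\infty}{\beta n},
\end{equation}
the right hand side being infinite if $K[\Delta]$ does not define an element of $\LL^2(\X,\nu)$. The following values of $C_K$ are admissible:
\begin{itemize}
\item $\norm{s}_\infty^2D$ for a projection kernel with $\dim S=D$;
\item $\norm{s}_\infty\norm{s}_1D$ for a projection kernel satisfying \eqref{local};
\item $\norm{s}_\infty\norm{s}_1\norm{k}^2/\prod_ih_i$ for an approximation kernel.
\end{itemize}
In the first two cases $K[\Delta]=\Pi_S\Delta$, and in the third $K[\Delta]=k_h*\Delta$.
\end{Th}

\emph{Comments.}

1. Under any alternative, $\norm{s}_\infty>0$. Since $2c_\alpha\le4+6\ln(2/\alpha)$, condition \eqref{original} with any $\kappa\ge3/\sqrt2$ then implies \eqref{cond}, strict inequality included. This gives Theorem 1 of \cite{FLR}. The additional integrability condition imposed there on infinite bases is not needed.

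2. The range $\kappa\ge3/\sqrt2$ contains every value that the proof in \cite{FLR} can supply. That proof takes $\kappa$ such that $\E\exp(|Q_a|/(\kappa|a|))\le2$ for all $a\neq0$. For equal positive coefficients and $p\to\infty$, $Q_a/|a|$ converges in law to $G^2-1$, with $G$ standard Gaussian. At $t=\sqrt2/3$ one has $\E e^{t(G^2-1)}=e^{-t}(1-2t)^{-1/2}>2$, so Fatou's lemma forces $\kappa>3/\sqrt2$.

\begin{Th}\label{thrkhs}
Let $K$ be a measurable reproducing kernel with $K(x,x)=\kappa_0>0$ for all $x$, and suppose that $\norm{f}_1=\norm{g}_1=1$. Then $\P_{f,g}(\Phi_{K,\alpha}=0)\le\beta$ whenever
\[
\norm{m_f-m_g}_{\mathcal H_K}^2>\frac{4\kappa_0}{n}\Big(\frac2\beta+\frac{c_\alpha}{\sqrt\beta}\Big).
\]
\end{Th}

\emph{Comment.} Theorem 2 of \cite{FLR} has $4/\beta$ in place of $2/\beta$, and $2+\sqrt2\kappa\ln(2/\alpha)$ in place of $c_\alpha$. It therefore follows for the same range of $\kappa$.

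\section{Multiple testing procedures}\label{multiple}

\subsection{The aggregated test}

Let $\{K_m,\ m\in\M\}$ be a finite or countable family of kernels satisfying Assumption \ref{H2}, with positive weights $w_m$ such that $\sum_me^{-w_m}\le1$. Given $N$, define for $u>0$ the set of sign vectors
\[
R(u)=\big\{\tau\in\{-1,1\}^J:\ \hat T_{K_m}^\tau>q^{(N)}_{K_m,1-ue^{-w_m}}\text{ for some }m\in\M\big\}.
\]
The aggregated test of \cite{FLR} is
\[
\Phi_\alpha=\1\{\e^0\in R(u_\alpha^{(N)})\},\qquad u_\alpha^{(N)}=\sup\big\{u>0:\ \P(\e\in R(u)\mid N)\le\alpha\big\}.
\]

\subsection{Oracle type conditions}

\begin{Th}\label{thmulti}
The test $\Phi_\alpha$ is of level $\alpha$. If $C_{K_m}\ge B_{K_m}$ for all $m$, then $\P_{f,g}(\Phi_\alpha=0)\le\beta$ whenever
\begin{equation}\label{oracle}
\norm{\Delta}^2>\inf_{m\in\M,\ r>0}\Big[\norm{\Delta-r^{-1}K_m[\Delta]}^2+\frac{2c_\alpha+6w_m}{nr\sqrt\beta}\sqrt{C_{K_m}}\Big]+\frac{4\norm{s}_\infty}{\beta n}.
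\end{equation}
\end{Th}

\emph{Comments.}

1. Take $r=1$ and the values listed in Theorem \ref{thsingle}. For projection kernels, the bias is $\norm{\Delta-\Pi_{S_m}\Delta}^2$ and $C_{K_m}\le\max(\norm{s}_\infty^2,\norm{s}_\infty\norm{s}_1)D_m$. This gives Theorem 3 of \cite{FLR}. For approximation kernels, with $m$ indexing pairs $(k,h)$, the bias is $\norm{\Delta-k_h*\Delta}^2$ and $C_{K_m}=\norm{s}_\infty\norm{s}_1\norm{k}^2/\prod_ih_i$. This gives their Theorem 4. Again any $\kappa\ge3/\sqrt2$ will do. The separation rates of \cite{FLR} are deduced from these two theorems by deterministic estimates of the bias. We revisit neither those estimates nor the Monte Carlo approximation of the quantiles.

2. No convention for the exact quantiles of a discrete law is fixed in \cite{FLR}. Our proofs of the level of $\Phi_{K,\alpha}$ and of all the power statements apply to any choice. The level of $\Phi_\alpha$ does depend on the choice, which is why we use \eqref{quantile}. With the smallest quantile and a finite $\M$, the map $u\mapsto\P(\e\in R(u)\mid N)$ would be a right-continuous step function, and would thus exceed $\alpha$ at $u_\alpha^{(N)}$.

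\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{chaos}}

We prove \eqref{mgf} by induction on $p$. If $p\le1$, then $Q_a=0$. Otherwise, let $b$ be the restriction of $a$ to indices smaller than $p$, so that $Q_a=Q_b+2\e_pL$ with $L=\sum_{i<p}a_{ip}\e_i$. Since $\e_i^2=1$,
\[
2L^2=v+Q_c,\qquad\text{where }\ v=2\sum_{i<p}a_{ip}^2\ \text{ and }\ c_{ij}=2a_{ip}a_{jp}\quad(i,j<p,\ i\neq j).
\]
We have $|c|\le v$, and $v=|a|^2-|b|^2\le\frac23(|a|-|b|)$ because $|b|\le|a|\le1/3$. Hence
\[
v+2|b+c|\le3v+2|b|\le2|a| .
\]
In particular $|b+c|\le1/3$, so the induction hypothesis applies to $b+c$. Averaging over $\e_p$ and using $\cosh x\le e^{x^2/2}$, we get
\[
\E\,e^{Q_a}=\E\big[e^{Q_b}\cosh(2L)\big]\le e^{v}\,\E\,e^{Q_{b+c}}\le e^{v+2|b+c|}\le e^{2|a|}.
\]

For \eqref{qbound}, write $q=q^{(N)}_{K,1-\alpha}$. If $\hat\sigma_K=0$, then $q=0$. If not, \eqref{mgf} with $a_{ij}=K(X_i,X_j)/(3\hat\sigma_K)$ and Markov's inequality give
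\[
\alpha\le\P(\hat T_K^\e\ge q\mid N)\le e^{2/3}e^{-q/(3\hat\sigma_K)}\le2e^{-q/(3\hat\sigma_K)},
\]
which is the claim. \qed

\subsection{Proof of Proposition \ref{master}}

Let $\xi$ be the measure on $\X\times\{-1,1\}$ equal to $nf\,d\nu$ on $\X\times\{1\}$ and to $ng\,d\nu$ on $\X\times\{-1\}$. Its mass $\ell$ is finite. We may suppose $\ell>0$, since otherwise there are no points and both claims are trivial. The data can be generated by drawing $J$ from the Poisson law with mean $\ell$ and, independently, i.i.d.\ pairs $Z_i=(X_i,\e_i^0)$ with law $\xi/\ell$. Indeed, by the multinomial formula, the cells $E_j$ of a finite partition then receive $k_j$ of the points $Z_1,\dots,Z_J$ with probability $\prod_je^{-\xi(E_j)}\xi(E_j)^{k_j}/k_j!$, as required.

If $f=g$, then $\xi/\ell$ is the product of a law on $\X$ with the uniform law on $\{-1,1\}$. Thus, given $J$ and the $X_i$, the vector $\e^0$ has the same law as $\e$, and \eqref{exceed} gives the level.

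Now let $f,g$ be arbitrary. Since $\E[J(J-1)\cdots(J-k+1)]=\ell^k$, every integrable $F$ satisfies
\begin{equation}\label{factorial}
\E\sum_{i_1,\dots,i_k\text{ distinct}}F(Z_{i_1},\dots,Z_{i_k})=\int F\,d\xi^{\otimes k}.
\end{equation}
Put $H((x,t),(y,t'))=tt'K(x,y)$. Then $\hat T_K=\sum_{i\ne j}H(Z_i,Z_j)$ and $\int H((x,t),\cdot)\,d\xi=ntK[\Delta](x)$, so \eqref{factorial} gives
\[
\mathcal E:=\E\hat T_K=n^2\langle K[\Delta],\Delta\rangle,\qquad \E\hat\sigma_K^2=\int H^2d\xi^{\otimes2}=n^2B_K .
\]
In the expansion of $\hat T_K^2$, two ordered pairs share no index, one index (in four ways) or both indices (in two ways). All the products are integrable, because $H\in\LL^2(\xi^{\otimes2})$ and $\xi$ is finite. By \eqref{factorial} again,
\[
\E\hat T_K^2=\mathcal E^2+4n^3A_K+2n^2B_K .
\]

Inequality \eqref{key} is obvious if $\mathcal E\le0$, so let $\mathcal E>0$. When the test accepts, $\hat T_K\le3\ln(2/\alpha)\hat\sigma_K$ by \eqref{qbound}. Therefore, on the whole probability space,
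\[
\mathcal E\,\1\{\Phi_{K,\alpha}=0\}\le|\hat T_K-\mathcal E|+3\ln(2/\alpha)\,\hat\sigma_K .
\]
Taking $\LL^2(\P_{f,g})$ norms yields
\[
\mathcal E\sqrt{\P_{f,g}(\Phi_{K,\alpha}=0)}\le\sqrt{4n^3A_K+2n^2B_K}+3\ln(2/\alpha)\,n\sqrt{B_K}\le2\sqrt{n^3A_K}+c_\alpha n\sqrt{B_K},
\]
and it remains to divide by $n^2$. \qed

\subsection{Proof of Theorem \ref{thsingle}}

Suppose that $\P_{f,g}(\Phi_{K,\alpha}=0)>\beta$ and that $K[\Delta]\in\LL^2(\X,\nu)$. Fix $r>0$ and set $\psi=r^{-1}K[\Delta]$, so that $A_K\le r^2\norm{s}_\infty\norm{\psi}^2$. By \eqref{key},
\[
\norm{\Delta}^2-\norm{\Delta-\psi}^2=2\langle\psi,\Delta\rangle-\norm{\psi}^2
\le4\norm{\psi}\sqrt{\frac{\norm{s}_\infty}{\beta n}}-\norm{\psi}^2+\frac{2c_\alpha\sqrt{C_K}}{nr\sqrt\beta}.
\]
As $4xy-x^2\le4y^2$, the first two terms on the right add up to at most $4\norm{s}_\infty/(\beta n)$. This holds for every $r$, so \eqref{cond} fails.

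The three values of $C_K$ all come from the bound
\[
B_K\le\norm{s}_\infty\int_\X\norm{K(x,\cdot)}^2s(x)\,d\nu_x .
\]
For a projection kernel, $\sum_\lambda\p_\lambda^2(x)$ is finite, so the series $\sum_\lambda\p_\lambda(x)\p_\lambda$ converges to $K(x,\cdot)$ in $\LL^2$ as well as pointwise. Hence $K[\Delta]=\Pi_S\Delta$ and $\norm{K(x,\cdot)}^2=\sum_\lambda\p_\lambda^2(x)$. The last function has integral $D$ if $\dim S=D$, and is bounded by $D$ under \eqref{local}. For an approximation kernel, $K[\Delta]=k_h*\Delta$ by definition, and $\norm{K(x,\cdot)}^2=\norm{k}^2/\prod_ih_i$. \qed

\subsection{Proof of Theorem \ref{thrkhs}}

Let $\rho=\norm{m_f-m_g}_{\mathcal H_K}$. The reproducing property gives $K[\Delta]=m_f-m_g$, so $\langle K[\Delta],\Delta\rangle=\rho^2$. The Cauchy--Schwarz inequality in $\mathcal H_K$ gives $K[\Delta]^2\le\kappa_0\rho^2$ and $|K|\le\kappa_0$. As $\norm{s}_1=2$, we have $A_K\le2\kappa_0\rho^2$ and $B_K\le4\kappa_0^2$. If $\P_{f,g}(\Phi_{K,\alpha}=0)>\beta$, then \eqref{key} implies
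\[
\rho^2\le2\rho\sqrt{\frac{2\kappa_0}{\beta n}}+\frac{2c_\alpha\kappa_0}{n\sqrt\beta}\le\frac{\rho^2}2+\frac{4\kappa_0}{\beta n}+\frac{2c_\alpha\kappa_0}{n\sqrt\beta},
\]
contrary to the hypothesis. \qed

\subsection{Proof of Theorem \ref{thmulti}}

We argue given $N$. The sets $R(u)$ increase with $u$, and contain all sign vectors for large $u$. By \eqref{exceed} and Bonferroni's inequality, $\P(\e\in R(\alpha)\mid N)\le\alpha$. Hence $\alpha\le u_\alpha^{(N)}<\infty$, and $\Phi_\alpha\ge\Phi_{K_m,\alpha e^{-w_m}}$ for every $m$. Since $c_{\alpha e^{-w_m}}=c_\alpha+3w_m$, condition \eqref{oracle} says that one of these single tests satisfies \eqref{cond}. Theorem \ref{thsingle} then bounds the second kind error.

For the level, we pass to $p$-values (see \cite{FLeR} for the link between aggregated and multiple tests). By \eqref{quantile}, $\tau\in R(u)$ if and only if
\[
\P\big(\hat T_{K_m}^\e\ge\hat T_{K_m}^\tau\mid N\big)<ue^{-w_m}\quad\text{for some }m .
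\]
The inequality being strict, $R(u_\alpha^{(N)})$ is the increasing union of the sets $R(u)$ with $u<u_\alpha^{(N)}$. Thus $\P(\e\in R(u_\alpha^{(N)})\mid N)\le\alpha$. Under $(H_0)$, $\e^0$ and $\e$ have the same conditional law, so $\Phi_\alpha$ is of level $\alpha$. \qed

\begin{thebibliography}{99}

\bibitem{Albert} M. Albert. Concentration inequalities for randomly permuted sums. arXiv:1805.03579.

\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{CK} A. Cortinovis and D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. arXiv:2005.10009.

\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{FLR} M. Fromont, B. Laurent and P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a non-asymptotic wild bootstrap approach. \emph{Ann. Statist.} 41 (2013), 1431--1461. arXiv:1203.3572.

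\bibitem{FLeR} M. Fromont, M. Lerasle and P. Reynaud-Bouret. Family-wise separation rates for multiple testing. \emph{Ann. Statist.} 44 (2016), 2533--2563.

\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.} 50 (2022), 225--251. arXiv:2003.13208.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013), no. 82, 1--9.

\bibitem{Skorski} M. Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting. arXiv:2612.51047.

\bibitem{Ziemann} I. Ziemann. An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881.

\end{thebibliography}

\end{document}
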